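# An Elementary Proof of the Generalization Bound for Tensor Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nickel and Tresp bounded the generalization error of Tucker factorizations by counting the sign patterns of low-rank tensors. Their count rests on Warren's theorem from real algebraic geometry. We give a short direct proof of the count, and hence of their bound, which needs only calculus and linear algebra. We maximize one explicit function on each cell of an arrangement and count the maximizers by counting monomials. The proof uses no general position argument, no homology, and neither Bézout's nor Sard's theorem. It covers sign patterns with zero entries and lowers the constant from $4e$ to $10$.

**Keywords:** Tensor Factorization, Sign Patterns, Generalization Error Bounds, Warren's Theorem.

## 1 Introduction

A tensor factorization predicts the missing entries of an array from a small number of latent parameters. To explain why such predictions generalize, Nickel and Tresp [12] extended the matrix bounds of Srebro, Alon and Jaakkola [17] to the Tucker model. Their main result bounds the gap between true and observed classification error by the number of sign patterns that the model can express. For a tensor of order $m$ with $N$ entries and $q$ parameters, they bound this number by $(4e(m+1)N/q)^q$. The probabilistic part of the result is a union bound. The difficulty lies in the count, which is imported from Warren's theorem [19]. The standard proof of that theorem moves hypersurfaces into general position, relates their complement to all of their intersections, and bounds the components of each intersection using Bézout's theorem.

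In this paper, we replace this chain by a direct argument. First, we state the generalization bound and reduce it to the count. We also show that real-valued losses follow by averaging over level sets. We then prove the count from scratch in section 3.3, which can be read on its own. Finally, we explain where the simplification comes from and which ingredients are due to earlier work. Apart from undergraduate analysis and linear algebra, the only result that we quote is Hoeffding's inequality.

## 2 Theory and Methods

This section fixes the model and the sampling assumptions. As in [12], vectors are written $\boldsymbol{x}$ and tensors $\mathbf{X}$, with entries $x_{\boldsymbol{i}}$. The function $\operatorname{sgn}$ takes values in $\{-1,0,+1\}$ and acts entrywise. Logarithms are natural.

### 2.1 Tensor Factorizations and Sign Patterns

**Definition 1 (Tucker Model).** *For $\boldsymbol{n},\boldsymbol{r}\in\mathbb{N}_+^m$, the class $\mathcal{X}_{\boldsymbol{r}}$ of tensors of n-rank at most $\boldsymbol{r}$ consists of all $\mathbf{X}\in\mathbb{R}^{n_1\times\cdots\times n_m}$ of the form*

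$$x_{i_1,\ldots,i_m}=\sum_{j_1=1}^{r_1}\cdots\sum_{j_m=1}^{r_m} w_{j_1,\ldots,j_m}\prod_{k=1}^m u^{(k)}_{i_k,j_k}\tag{1}$$

*with real parameters $w$ and $u$. The numbers of entries and of parameters are*

$$N=\prod_{k=1}^m n_k,\qquad q=\prod_{k=1}^m r_k+\sum_{k=1}^m n_kr_k .$$

In [12], the quantities $m$, $N$ and $q$ are called $\operatorname{ord}(\mathbf{X})$, $\operatorname{pol}(\mathbf{X})$ and $\operatorname{var}(\mathbf{X})$.

**Definition 2 (Sign Patterns).** *A sign pattern of real polynomials $f_1,\ldots,f_N$ in $q$ variables is a vector $(\operatorname{sgn}f_1(\boldsymbol{z}),\ldots,\operatorname{sgn}f_N(\boldsymbol{z}))$ with $\boldsymbol{z}\in\mathbb{R}^q$. For a threshold tensor $\mathbf{T}$, let*

$$\mathcal{S}_{\boldsymbol{n},\boldsymbol{r},\mathbf{T}}=\{\operatorname{sgn}(\mathbf{X}-\mathbf{T})\mid \mathbf{X}\in\mathcal{X}_{\boldsymbol{r}}\}.$$

*We write $\mathcal{S}_{\boldsymbol{n},\boldsymbol{r}}$ when $\mathbf{T}=0$, and set $S^*=\max_{\mathbf{T}}|\mathcal{S}_{\boldsymbol{n},\boldsymbol{r},\mathbf{T}}|$.*

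### 2.2 Sampling and Discrepancy

Let $\Omega$ be a uniform random sample of $|\Omega|\ge1$ tensor indices. It may be drawn with or without replacement, and repeated indices are counted with multiplicity. For a target tensor $\mathbf{Y}$ and a loss $\Delta$, the true and the empirical discrepancy are

$$\mathcal{D}(\mathbf{X},\mathbf{Y})=\frac1N\sum_{\boldsymbol{i}}\Delta(x_{\boldsymbol{i}},y_{\boldsymbol{i}}),\qquad \mathcal{D}_\Omega(\mathbf{X},\mathbf{Y})=\frac1{|\Omega|}\sum_{\boldsymbol{i}\in\Omega}\Delta(x_{\boldsymbol{i}},y_{\boldsymbol{i}}).$$

For a fixed set $\mathcal{A}$ of indices, put $g(\mathcal{A})=|\mathcal{A}|/N-|\mathcal{A}\cap\Omega|/|\Omega|$. Under either sampling scheme, Hoeffding's inequality [9] gives, for all $\lambda,\varepsilon>0$,

$$\mathbb{E}\,e^{\lambda g(\mathcal{A})}\le e^{\lambda^2/(8|\Omega|)},\qquad \Pr\big(g(\mathcal{A})\ge\varepsilon\big)\le e^{-2|\Omega|\varepsilon^2}.\tag{2}$$

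## 3 Generalization Bounds for Tucker Factorizations

Sections 3.1 and 3.2 bound the generalization error in terms of the number of sign patterns. Section 3.3 bounds that number.

### 3.1 Bounds for the Zero-One Loss

The zero-one loss $\Delta(x,y)$ is $0$ if $\operatorname{sgn}x=\operatorname{sgn}y$ and $1$ otherwise.

**Theorem 1.** *Let $\mathbf{Y}$ have entries in $\{\pm1\}$, let $\Delta$ be the zero-one loss, and let $0<\delta<1$. With probability at least $1-\delta$,*

$$\forall\,\mathbf{X}\in\mathcal{X}_{\boldsymbol{r}}:\quad \mathcal{D}(\mathbf{X},\mathbf{Y})<\mathcal{D}_\Omega(\mathbf{X},\mathbf{Y})+\sqrt{\frac{\log|\mathcal{S}_{\boldsymbol{n},\boldsymbol{r}}|-\log\delta}{2|\Omega|}} .\tag{3}$$

*Moreover, if $N\ge q$, then*

$$|\mathcal{S}_{\boldsymbol{n},\boldsymbol{r}}|\le S^*\le\left(\frac{10\,(m+1)\,N}{q}\right)^{q}.\tag{4}$$

Since $10<4e$, this contains the main result of [12], namely their Lemma 1 together with the count in their Lemma 3, which assumes $N>q>2$.

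*Proof of (3).* The difference $\mathcal{D}-\mathcal{D}_\Omega$ equals $g(\mathcal{A})$ for the error set $\mathcal{A}=\{\boldsymbol{i}\mid\operatorname{sgn}x_{\boldsymbol{i}}\ne y_{\boldsymbol{i}}\}$. This set is determined by $\operatorname{sgn}\mathbf{X}$, so at most $|\mathcal{S}_{\boldsymbol{n},\boldsymbol{r}}|$ error sets occur. Let $\varepsilon$ be the square root in (3). By (2), the probability that one of these sets has $g(\mathcal{A})\ge\varepsilon$ is at most $|\mathcal{S}_{\boldsymbol{n},\boldsymbol{r}}|\,e^{-2|\Omega|\varepsilon^2}=\delta$. □

This union bound is the same as in [17,12]. We prove (4) in section 3.3.

### 3.2 Bounds for Monotone Real-Valued Losses

The next lemma is not needed for theorem 1. It shows that the same count handles real-valued losses, without the pseudodimension bounds used in [12].

**Lemma 1.** *Let $\mathbf{Y}$ and $\delta$ be as in theorem 1. Suppose that $|\Delta|\le b$ with $b>0$, and that $\Delta(\cdot,y)$ is monotone for each $y\in\{\pm1\}$. With probability at least $1-\delta$,*

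$$\forall\,\mathbf{X}\in\mathcal{X}_{\boldsymbol{r}}:\quad \mathcal{D}(\mathbf{X},\mathbf{Y})<\mathcal{D}_\Omega(\mathbf{X},\mathbf{Y})+2b\sqrt{\frac{\log S^*-\log\delta}{2|\Omega|}} .\tag{5}$$

*Proof.* There are finitely many samples, and we may pick one violating tensor for each sample on which (5) fails. Hence it suffices to let $\mathbf{X}$ range over a fixed finite subset of $\mathcal{X}_{\boldsymbol{r}}$.

For a level $\theta\in[-b,b]$, let $\mathcal{A}_\theta(\mathbf{X})=\{\boldsymbol{i}\mid\Delta(x_{\boldsymbol{i}},y_{\boldsymbol{i}})>\theta\}$. By monotonicity, the set $\{x\mid\Delta(x,y_{\boldsymbol{i}})>\theta\}$ is empty, all of $\mathbb{R}$, or a half-line. Let $t_{\boldsymbol{i}}$ be its endpoint, or $0$ if it has none. Then $\operatorname{sgn}(\mathbf{X}-\mathbf{T})$ determines $\mathcal{A}_\theta(\mathbf{X})$, so at most $S^*$ sets occur at each level.

Put $g_\theta=\max_{\mathbf{X}}g(\mathcal{A}_\theta(\mathbf{X}))$, which is a step function of $\theta$, and let $\bar g$ be its average over $[-b,b]$. Since $\Delta=-b+\int_{-b}^b\mathbf{1}[\Delta>\theta]\,d\theta$, every $\mathbf{X}$ satisfies $\mathcal{D}-\mathcal{D}_\Omega\le2b\,\bar g$. Convexity of the exponential and (2) give

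$$\mathbb{E}\,e^{\lambda\bar g}\le\frac1{2b}\int_{-b}^b\mathbb{E}\,e^{\lambda g_\theta}\,d\theta\le S^*e^{\lambda^2/(8|\Omega|)} .$$

Let $\varepsilon$ be the square root in (5) and take $\lambda=4|\Omega|\varepsilon$. Markov's inequality yields $\Pr(\bar g\ge\varepsilon)\le S^*e^{-2|\Omega|\varepsilon^2}=\delta$. □

If its unspecified threshold tensor is taken to be the worst one, the error term in [12, Lemma 2] is

$$\sqrt{32\,\frac{\log S^*\,\log(b|\Omega|/q)-\log\delta}{|\Omega|}} .$$

Lemma 1 implies this bound whenever $b\le4$ and $\log(b|\Omega|/q)\ge b^2/16$. For a loss normalized to $b=1$, this covers all $|\Omega|\ge1.07\,q$.

Some normalization is necessary in the printed formula. Take $b$ times the zero-one loss, an all-ones target and one observation, and let $\mathbf{X}$ be the indicator tensor of the observed entry. The gap is then $b(1-1/N)$, whereas the printed term grows only like $\sqrt{\log b}$.

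### 3.3 Bounds on Cells and Sign Patterns

The *cells* of a family of real polynomials are the connected components of the open set on which none of them vanishes. Each cell is open, and at each of its boundary points some member of the family vanishes. We first treat families with as many polynomials as variables.

**Lemma 2 (Upper Bound for Cells).** *Real polynomials $p_1,\ldots,p_q$ of degree at most $\ell$ in $q$ variables have at most $(4\ell+2)^q$ cells.*

*Proof.* Take points $\boldsymbol{c}_1,\ldots,\boldsymbol{c}_K$ in distinct cells. We construct one system of equations that has a solution over each of these cells, and then count its solutions.

*Step 1: a critical point in each cell.* For $\eta>0$ and $a\ge0$, define

$$h(a)=\frac{2}{a+\sqrt{a^2+4\eta}},\qquad L(a)=\int_1^a h(s)\,ds .$$

Thus $h(a)$ is the positive root of $\eta h^2+ah=1$. For $a>0$, it increases to $1/a$ as $\eta\downarrow0$. It follows that $L(a)\le a$ for all $a\ge 0$. By monotone convergence, $L(a)\to\log a$ for $a>0$ and $L(0)\to-\infty$ as $\eta\downarrow0$. Put

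$$R(\boldsymbol{z})=\sum_{j=1}^q\frac{z_j^{2\ell+2}}{2\ell+2},\qquad F(\boldsymbol{z})=\sum_{k=1}^qL\big(|p_k(\boldsymbol{z})|\big)-R(\boldsymbol{z}).$$

The function $F$ is continuous and is bounded above by $G=\sum_k|p_k|-R$. Since $\deg p_k\le \ell$, the function $G$ tends to $-\infty$ as $\|\boldsymbol{z}\|\to\infty$. It therefore has a finite maximum $M$, which does not depend on $\eta$.

Wherever some $p_k$ vanishes, we have $F\le L(0)+M$. As $\eta\downarrow0$, this bound tends to $-\infty$, while each $F(\boldsymbol{c}_i)$ has a finite limit. Fix $\eta$ so small that

$$F(\boldsymbol{c}_i)>L(0)+M\qquad(i=1,\ldots,K).$$

Since $F\to-\infty$ at infinity, it attains a maximum on the closure of the cell of $\boldsymbol{c}_i$. By the choice of $\eta$, a maximizer $\boldsymbol{z}$ cannot lie on the boundary. Hence it lies in the cell, and $\nabla F(\boldsymbol{z})=0$. Set $v_k=\operatorname{sgn}(p_k(\boldsymbol{z}))\,h(|p_k(\boldsymbol{z})|)$. The vanishing of the gradient and the equation for $h$ now read

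$$z_j^{2\ell+1}=\sum_{k=1}^q v_k\,\partial_jp_k(\boldsymbol{z})\quad(1\le j\le q),\qquad v_k^2=\frac{1-v_k\,p_k(\boldsymbol{z})}{\eta}\quad(1\le k\le q).\tag{6}$$

Choosing one maximizer in each of the $K$ cells gives a set $\mathcal{Z}\subset\mathbb{R}^{2q}$ of $K$ distinct solutions $(\boldsymbol{z},\boldsymbol{v})$ of (6).

*Step 2: counting monomials.* The real functions on $\mathcal{Z}$ form a vector space of dimension $K$. The monomials in $(\boldsymbol{z},\boldsymbol{v})$ span this space. Indeed, for each point of $\mathcal{Z}$, the product of the squared distances to the other points is a polynomial that is nonzero at that point and zero at the others.

Give each $z_j$ weight $1$ and each $v_k$ weight $\ell+1$, and let weights add under multiplication.

- The first equation in (6) expresses $z_j^{2\ell+1}$, of weight $2\ell+1$, by monomials of weight at most $2\ell$.
- The second expresses $v_k^2$, of weight $2\ell+2$, by monomials of weight at most $2\ell+1$.

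So on $\mathcal{Z}$, any monomial divisible by some $z_j^{2\ell+1}$ or $v_k^2$ is a linear combination of monomials of smaller weight. By induction on the weight, the space is spanned by the monomials with exponent at most $2\ell$ in each $z_j$ and at most $1$ in each $v_k$. Therefore $K\le(2\ell+1)^q\,2^q$. □

A larger family reduces to lemma 2 when we multiply its members in $q$ groups.

**Lemma 3 (Upper Bound for Sign Patterns).** *Let $N\ge q\ge1$ and $d\ge1$. Real polynomials $f_1,\ldots,f_N$ of degree at most $d$ in $q$ variables have at most $(10\,dN/q)^q$ sign patterns in $\{-1,0,+1\}^N$.*

*Proof.* Let $\rho=N/q$. The inequality $3^\rho\le9\rho$ holds at $\rho=1$ and $\rho=3$, and by convexity in between. For $\rho\le3$, the trivial bound $3^N\le(9\rho)^q$ therefore suffices.

Now let $\rho>3$. Choose one point for each sign pattern, and choose $\tau>0$ smaller than every nonzero value of any $|f_i|$ at these points. Split the $2N$ polynomials $f_i\pm\tau$ into $q$ groups of at most $\lceil2\rho\rceil$ members, and let $p_k$ be the product of the $k$-th group.

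No $p_k$ vanishes at a chosen point. Any two chosen points differ in the sign of some $f_i$, so $\tau$ or $-\tau$ lies strictly between their values of $f_i$. By the intermediate value theorem, they lie in different cells of $p_1,\ldots,p_q$. Lemma 2 with $\ell=d\lceil2\rho\rceil$ bounds the number of chosen points by

$$\big(4d\lceil2\rho\rceil+2\big)^q\le\big(d\,(8\rho+6)\big)^q\le(10\,d\rho)^q .\qquad\square$$

*Proof of (4).* For any $\mathbf{T}$, eq. (1) expresses the $N$ entries of $\mathbf{X}-\mathbf{T}$ as polynomials of degree $m+1$ in $q$ variables. Apply lemma 3 with $d=m+1$. This completes the proof of theorem 1. □

## 4 The Effect of Grouping and Smoothing

The delicate feature of (4) is the denominator $q$. Multiplying all the polynomials together and applying a bound for a single hypersurface gives $(CdN)^q$ for a constant $C$, which misses (4) by roughly $q^q$. Warren's argument recovers this factor from general position: at most $q$ hypersurfaces meet at a point, so a sum of binomial coefficients $\binom{N}{k}$ with $k\le q$ appears. In lemma 3, the same factor comes from forming $q$ products of degree about $2dN/q$.

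Grouping introduces one auxiliary variable $v_k$ per product, and to reach (4) each of them may cost only a constant factor. This is the purpose of the smoothed logarithm $L$. The exact logarithm would give the equations $v_kp_k=1$, which do not reduce powers of $v_k$. After smoothing they become $\eta v_k^2+v_kp_k=1$, so each $v_k$ costs a factor of two, whatever the degree of $p_k$. The monomial count applies to degenerate solutions as well, so we never need to show that a critical point is nondegenerate or that hypersurfaces meet transversally.

The proof uses only the degree and the number of parameters in (1). It therefore applies unchanged to the constrained models discussed in [12]. For a CP model of rank $r$, take $d=m$ and $q=r\sum_kn_k$. For a RESCAL model of rank $r$ on an $n\times n\times k$ tensor, take $d=3$ and $q=nr+kr^2$.

The separate lower bound in [12, Lemma 4] plays no role in theorem 1, and it cannot hold as printed. For $\boldsymbol{n}=(n,n,n)$ and $\boldsymbol{r}=(2,2,2)$ it asserts at least $n^{n^2}$ patterns, while (4) allows only $e^{O(n\log n)}$.

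## 5 Related Work

The generalization bound is due to Nickel and Tresp [12], following [17]. Khavari and Rabusseau [10] extended the approach to arbitrary tensor networks. All three works quote Warren's theorem [19], whose method is presented for learning theory in [3].

Warren's bound $(4edN/q)^q$ counts patterns without zeros. The usual passage to $f_i\pm\tau$, which we also use, admits zeros at the price of the constant $8e$ [13,7]. Since [12] counts patterns with zeros, lemma 3 also justifies the constant $4e$ stated there. For fixed $d$ and $q$ and $N\to\infty$, Basu, Pollack and Roy [5] obtain the sharp leading term $(2dN)^q/q!$ by homological methods.

Short proofs were known for related statements that do not imply (4). Rónyai, Babai and Ganapathy [15] count zero patterns by a dimension argument, which does not distinguish positive from negative values. Solymosi and Tao [16, Appendix A] bound the cells of one polynomial, with a constant that depends on the dimension.

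Several of our ingredients are borrowed.

- Multiplying polynomials in groups is due to Alon, Frankl and Rödl [2] and Alon [1], and theirs is the closest earlier argument. They then invoke the Milnor–Thom bound, in which each group adds one to the exponent and so costs a factor proportional to its degree.
- Counting cells by critical points of a logarithmic potential is a known technique; see, for instance, Reinke and Wang [14].
- Adding high even powers so that the critical equations reduce monomials appears in Hanzon and Jibetean [8], in a related form in [4], and recently in [11].
- Up to scaling and reflection, $h$ is the Chen–Harker–Kanzow–Smale smoothing function for complementarity problems [6].
- Averaging over level sets, as in lemma 1, is standard for VC-major classes [18].

Our contribution is the proof of lemma 2, in which smoothing reduces the cost of a group to a factor of two, and the resulting elementary derivation of the full bound. We do not know of an earlier proof along these lines.

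## 6 Conclusion

We proved the generalization bound of Nickel and Tresp, with a slightly smaller constant and with zero entries allowed, from a maximization argument and a count of monomials. The same argument gives a self-contained proof of Warren's sign pattern bound for arbitrary real polynomials. When $N/q$ is large, the proof of lemma 3 yields a constant approaching $8$, while the lower bound in [5] shows that no constant below $2e$ can hold for all $q$. It would be interesting to know whether an equally elementary argument can close this gap.
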